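# Tight Convergence Bounds for Decentralized Anti-coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents who share exclusive resources must learn to behave differently from each other. Cigler and Faltings (2013) gave a simple algorithm with which $N$ agents on $C$ channels, helped by a random signal with $K$ values, learn an efficient correlated equilibrium. How long does the learning take? For a fixed back-off probability $p$, the best known bound is $O(K\log(2K)\,C\,(C+\log N))$.

We determine the expected convergence time up to absolute constant factors, for all $N\ge C$, all $K$ and all $0<p<1$. For fixed $p$ and $d=N-C+1$, it is

$$\Theta\left(K\left[\frac{C}{d}\log(2Kd)+\log\frac{2N}{C}\,\log(2KC)\right]\right).$$

The quadratic dependence on $C$ thus becomes linear when $N=C$, and logarithmic when $N=2C$. We also find a back-off probability that is optimal up to a constant factor, and the time needed to reach a given level of fairness.

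## 1. Introduction

Two radios that transmit on the same channel destroy each other's messages. If they run the same program and have no coordinator, chance has to decide which of them yields. To be fair, chance should not favor the same radio all the time. How quickly can a large group of agents settle on such an arrangement?

Cigler and Faltings (2013) proposed that the agents observe a common random signal and learn a separate allocation for each of its $K$ values. An agent who collides backs off with probability $p$. An agent who is quiet monitors a random channel, and takes it if it is free. Their main theorem (Theorems 12 and 13 of their paper) says that $N$ agents on $C$ channels reach an efficient correlated equilibrium in an expected number of steps

$$O\left(K\log(2K)\,\frac{C}{1-p}\left[C+\frac1p\log N\right]\right).\tag{1}$$

Danassis and Faltings (2019) replaced $\frac1{1-p}$ by $\frac{2-p}{2(1-p)}$, which gains at most a factor of two. To our knowledge, this is the best bound so far.

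The bound (1) charges for the channels one after another, although they are allocated in parallel. The difficulty is that the channels are not independent. An agent who is caught in a collision on one channel cannot discover that another channel is free.

The main contributions of this work are:

- We prove an upper bound on the convergence time that holds from any initial strategies. It is never of larger order than (1), and it can be smaller by a factor of order $C^2$.
- We prove a matching lower bound for the standard random initialization. The constants in both bounds are independent of all four parameters $N,C,K,p$.
- We show that $p=1-\frac{C}{4N}$ is optimal up to a constant factor. For $C\le N\le256C$ and $C\ge2$, even adaptive back-off rules gain only a constant factor over $p=\frac12$.

For fixed $p$ and $C\ge2$, the bounds compare as follows:

| Agents | Previous upper bound | This paper |
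|---|---|---|
| $N=C$ | $O(KC^2\log 2K)$ | $\Theta(KC\log 2K)$ |
| $N=2C$ | $O(KC^2\log 2K)$ | $\Theta(K\log (KC))$ |
| $N=C^2$ | $O(KC^2\log 2K)$ | $\Theta(K\log C\,\log (KC))$ |

Section 2 collects definitions and standard facts, and Section 3 recalls the algorithm. Section 4 states and proves the main theorem. We apply it to fairness in Section 5 and compare it with published experiments in Section 6. Section 7 discusses related work, and Section 8 concludes.

## 2. Preliminaries

Unless we say that $p$ is fixed, the constants in $O$, $\Omega$ and $\Theta$ are absolute. We make no attempt to optimize them.

### 2.1 Game Theory

**Definition 1.** The *channel allocation game* has $N\ge2$ agents and $1\le C\le N$ channels. Each agent either stays quiet, for payoff $0$, or transmits on one channel. A transmission pays $1$ if nobody else uses that channel, and has a negative payoff otherwise.

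The pure-strategy Nash equilibria are the profiles with exactly one agent on every channel. They are *efficient*, that is, they maximize the total payoff. If a public random signal selects which of them is played, the result is an efficient correlated equilibrium (Aumann, 1974).

### 2.2 Binomial and Multinomial Variables

Let $Y\sim\mathrm{Bin}(n,\alpha)$ and $P_j=\Pr(Y=j)$. We use five facts.

- **(B1)** If $n\ge2$, then $P_1\le P_0+P_2$, and so $P_1\le\frac12$. This follows from $P_0P_2=\frac{n-1}{2n}P_1^2\ge\frac14P_1^2$.
- **(B2)** $n\alpha P_0\le P_1$.
- **(B3)** $E[Y\mid Y\ge1]\le1+n\alpha$ and $\Pr(Y\ge2)\le n\alpha\Pr(Y\ge1)$. Both follow by conditioning on the first successful trial.
- **(B4)** If $y\ge6n\alpha$, then $\Pr(Y\ge y)\le2^{-y}$ (Mitzenmacher & Upfal, 2005, Thm. 4.4).
- **(B5)** Let $Y_1,\dots,Y_a$ be distinct coordinates of a multinomial vector. If $g_1,\dots,g_a\ge0$ are all nondecreasing, or all nonincreasing, then $E\prod_c g_c(Y_c)\le\prod_cE\,g_c(Y_c)$ (Joag-Dev & Proschan, 1983).

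## 3. Learning Algorithm

We study the algorithm of Cigler and Faltings without any change. Agent $i$ keeps a table $f_i$ that assigns to each of the $K$ signal values a channel, or $0$ for staying quiet. Initially, all entries are independent uniformly random channels. In every step, a signal $k$ is drawn uniformly and independently, and each agent acts as follows:

1. If $f_i(k)>0$, she transmits on channel $f_i(k)$. If she collides, she sets $f_i(k):=0$ with probability $p$.
2. If $f_i(k)=0$, she monitors a uniformly random channel. If nobody transmits there, she stores that channel in $f_i(k)$.

The *convergence time* $T$ is the number of steps until the tables give a pure-strategy Nash equilibrium for every signal. We write

$$q=1-p,\qquad \lambda=\frac NC,\qquad d=N-C+1.$$

**Definition 2.** Fix a signal value. The *load* $x_c$ is the number of agents assigned to channel $c$. The channel is *free* if $x_c=0$, *settled* if $x_c=1$, and *contested* if $x_c\ge2$. The remaining $I=N-\sum_cx_c$ agents are *idle*.

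The loads form a Markov chain, which is updated whenever its signal occurs. Settled channels stay settled. Each contested load $x$ independently becomes $\mathrm{Bin}(x,q)$. The free channels receive their coordinates of a uniform multinomial vector with $I$ trials and $C$ cells. The random initialization is itself such an update, from the state in which all channels are free. We place that state at time $-1$.

Let $\tau$ be the first time, counted in updates of this chain, at which all channels are settled. We may sample the $K$ chains in advance, independently of each other and of the signals. If their hitting times are $\tau_1,\dots,\tau_K$, then $T$ is the first step by which every signal $k$ has occurred $\tau_k$ times.

## 4. Convergence

Two quantities describe the competition for one channel:

$$\ell=1+\frac{\ln\lambda}{\ln(1/q)},\qquad s=p\sum_{j\ge0}\lambda q^j\left(1-\frac{q^j}{C}\right)^{N-1}.\tag{2}$$

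Roughly, $\ell$ is the time that $\lambda$ colliding agents need to back off. We will see that $s$ is the probability that the initial competition for a channel produces a winner. Define the *search time*

$$S=\frac Cd\ln(2Kd)$$

and the *resolution time*

$$R=\begin{cases}\dfrac1p\left(\ln(KN)+\dfrac{\ln\lambda\,\ln(2KC)}{\ln(1/p)}\right)&\text{if }p\le\frac12,\\[3ex]\dfrac{\ell}{s}\,\ln(2KC)&\text{if }p>\frac12.\end{cases}$$

**Theorem 1.** *For all $N\ge2$, $1\le C\le N$, $K\ge1$ and $0<p<1$, the expected number of steps before the algorithm reaches an efficient correlated equilibrium is*

$$E[T]=\Theta\big(K(S+R)\big).$$

*The upper bound holds for arbitrary initial tables. Moreover, for $0<\eta<1$, we have $T=O(K(S+R)\ln\frac2\eta)$ with probability at least $1-\eta$.*

We first record some simple estimates. Since $(KN)^2\ge2KC$, we always have $R=\Omega(\ln(2KC))$. Next, put

$$b=\left\lfloor\frac{\ln\lambda}{\ln(1/q)}\right\rfloor,\qquad \mu=\lambda q^b\ge1,\qquad \nu=\lambda q^{b+1}\in[q,1).$$

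For $p>\frac12$, the terms $j=b+1$, $j=b$ and $j=0$ of (2) give

$$s\ge\frac{\nu}{6},\qquad\text{and if }C\ge2,\qquad s\ge\frac12e^{-2\mu},\qquad s\ge\frac\lambda2e^{-2\lambda}.\tag{3}$$

In particular $s\ge q/6$ in this range. It follows that $K(S+R)$ is never of larger order than (1), and that the theorem takes a simple form for fixed $p$.

**Corollary 2.** *For fixed $p$,*

$$E[T]=\Theta\left(K\left[\frac Cd\ln(2Kd)+\ln(2\lambda)\ln(2KC)\right]\right).$$

We prove Theorem 1 in the following steps:

1. We analyze one competition for one channel (Lemma 3).
2. We construct a potential that decreases geometrically, which gives the upper bound (Lemmas 4 and 5).
3. We bound from below the time spent on finding free channels and on the initial collisions (Lemmas 6 and 7).
4. We show that when $\lambda$ is large, some channel goes through many long competitions without a winner (Lemmas 8–11).

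### 4.1 Contests for a Single Channel

**Definition 3.** A *contest* is a chain $Z_0,Z_1,\dots$ in which $Z_{j+1}\sim\mathrm{Bin}(Z_j,q)$. It *succeeds* if $Z_j=1$ for some $j$, and *fails* otherwise. We write $\mathrm{fail}(x)$ for the probability of failure given $Z_0=x$.

Every update of a free channel opens a contest, with $Z_0$ equal to the new load. The load follows the contest until it reaches $0$ or $1$. Given $Z_0$, the contest uses only its own back-off coins.

Let $s(n,\alpha)$ be the probability of success when $Z_0\sim\mathrm{Bin}(n,\alpha)$. Put $s(n)=s(n,1/C)$ and $L=\ln(2/s)$.

**Lemma 3.**

*(a) $\mathrm{fail}(x)\ge p/4$ for every $x\ne1$.*

*(b) $s(N)=s$, and $s(n)\ge sn/N$ for $n\le N$. Also, $s(n,\alpha)\le\alpha C\,s(n)$ for $\alpha\ge1/C$.*

*(c) If $0\le\varepsilon\le\frac12$ and $(1-\varepsilon)N\le n\le N$, then $s(n)\le e^{3\varepsilon L}s$.*

*Proof.* (a) We have $\mathrm{fail}(0)=1$ and $\mathrm{fail}(2)=p/(2-p)\ge p/2$. If $x\ge3$, then by (B1) the first value of the contest in $\{0,1,2\}$ is $1$ with probability at most $\frac12$.

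(b) Each of the $n$ agents is counted in $Z_j$ independently with probability $\alpha q^j$. The contest succeeds if and only if one participant stays strictly longer than all the others. Summing over this agent and her last step gives

$$s(n,\alpha)=p\sum_{j\ge0}n\alpha q^j(1-\alpha q^j)^{n-1}.$$

So $s(N)=s$, and $s(n,\alpha)/(n\alpha)$ is nonincreasing in both $n$ and $\alpha$.

(c) Let $n_0=\lceil N/2\rceil$ and write $n=(1-\beta)N+\beta n_0$. Since $N-n_0\ge N/3$, we have $0\le\beta\le\min\{1,3\varepsilon\}$. Hölder's inequality, applied to the sum above, gives

$$\frac{s(n)}{n}\le\left(\frac sN\right)^{1-\beta}\left(\frac{s(n_0)}{n_0}\right)^{\beta}\le\left(\frac sN\right)^{1-\beta}\left(\frac2N\right)^\beta=\frac sN\,e^{\beta L}.\qquad\square$$

### 4.2 Upper Bound for $K=1$

In a given state, let $F$ be the number of free channels and $U$ the number of unsettled channels. Let $A$ be the total load of the contested channels, and put

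$$M=I+A=N-C+U.$$

Then $M\ge U$ and $M/N\ge U/C$. Before convergence, $M\ge d$.

We use a potential $\Phi=\sum_c\varphi(x_c)$ with $\varphi(0)=1$ and $\varphi(1)=0$. For $x\ge2$, the function $\varphi$ contains a term linear in $x$. When free channels fill slowly because many agents are caught in collisions, this term decreases quickly and makes up for it.

**For $p\le\frac12$,** put $\theta=\min\left\{1,\frac{\ln(3/(4p))}{\ln(2\lambda)}\right\}$ and $\psi(x)=\frac34\left(\frac{x}{2\lambda}\right)^\theta$, so that $\psi(1)\ge p$. Define

$$r=p\theta,\qquad\varphi_*=\psi(1),\qquad\varphi(x)=\psi(x)+\frac{x}{16\lambda}\quad(x\ge2).$$

**For $p>\frac12$,** let $\mathrm{len}(x)$ be the expected time for a contest to reach $\{0,1\}$ from $x$. Splitting the following sum after $j=b$, we get

$$\mathrm{len}(x)\le\sum_{j\ge0}\min\{1,xq^j\}\le\ell+\frac{2x}\lambda.\tag{4}$$

Define

$$r=\frac s\ell,\qquad\varphi_*=\frac18,\qquad\varphi(x)=\mathrm{fail}(x)+\frac r{64}\mathrm{len}(x)+\frac{sx}{4\lambda}\quad(x\ge2).$$

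In both cases $\varphi_*\le\varphi(x)\le2+x/\lambda$ for all $x\ne1$. Therefore, before convergence,

$$\varphi_*\le\Phi\le2U+A/\lambda\le3\min\{C,M\}.\tag{5}$$

**Lemma 4.** *Let $\Delta$ be the expected decrease of $\Phi$ in one update, and let $c_0=2^{-15}$. In every state,*

$$\Delta\ge c_0\,\Phi\,\min\left\{r,\frac{\Phi+d}{C}\right\}.$$

*Proof.* We may assume that the chain has not converged.

*Case $p\le\frac12$.* Consider a contested channel with load $x$ and new load $Y\sim\mathrm{Bin}(x,q)$. Then

$$E\varphi(Y)\le E\psi(Y)+\big[p^x-\psi(1)\,xqp^{x-1}\big]+\frac{qx}{16\lambda}.$$

The bracket is at most $0$, because $\psi(1)\ge p$ and $xq\ge1$. By Jensen's inequality, $E\psi(Y)\le q^\theta\psi(x)\le(1-r)\psi(x)$. So this channel contributes to $\Delta$ at least

$$r\psi(x)+\frac{px}{16\lambda}\ge\frac r2\varphi(x)+\frac{px}{32\lambda}.$$

A free channel has new load $Y\sim\mathrm{Bin}(I,1/C)$. By (B3) and Jensen's inequality, $E[\psi(Y)\mid Y\ge1]\le\psi(2\lambda)=\frac34$. Also, $\Pr(Y\ge1)\ge1-e^{-I/N}\ge\frac I{2N}$. So the channel contributes at least $\frac14\Pr(Y\ge1)-\frac I{16N}\ge\frac I{16N}$. In total,

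$$\Delta\ge\frac{FI}{16N}+\frac{pA}{32\lambda}+\frac r2(\Phi-F).$$

If $I\ge M/2$, the first term is at least $\frac{FM}{32N}$. Otherwise, the second term is at least $\frac{pCM}{64N}\ge\frac{pU}{64}\ge\frac{rF}{64}$. Hence

$$\Delta\ge\frac\Phi{64}\min\left\{r,\frac MN\right\}.\tag{6}$$

*Case $p>\frac12$.* On a contested channel, the expected value of $\mathrm{fail}$ does not change, and that of $\mathrm{len}$ decreases by one. So a channel with load $x\ge2$ contributes at least

$$\frac r{64}+\frac{sx}{8\lambda}\ge\frac r{128}\varphi(x)+\frac{sx}{16\lambda}.$$

Since $N\le M+C$, we have $\min\{1,I/C\}\le2M/N$. By (4) and Lemma 3(b), a free channel contributes at least

$$s(I)-\frac r{64}\left(\ell\min\left\{1,\frac IC\right\}+\frac{2I}N\right)-\frac{sI}{4N}\ge\frac{sI}{2N}-\frac{sM}{32N}.$$

We add these contributions and use $A/\lambda\ge FA/N$ and $I+A=M$. This gives

$$\Delta\ge\frac r{128}(\Phi-F)+\frac{FsM}{32N}\ge\frac\Phi{128}\min\left\{r,\frac{sM}N\right\}.\tag{7}$$

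*Conclusion.* If $N\ge2C$, then $M/N\ge\frac12$, and the minima in (6) and (7) are at least $r/2$. If $N<2C$, then (5) and $M\ge d$ give $\frac MN\ge\frac{\Phi+d}{8C}$. In this case $C\ge2$, so for $p>\frac12$ we also have $s\ge\frac12(1-1/C)^{2C}\ge\frac1{32}$. $\square$

The rate in Lemma 4 depends on $\Phi$. A concave change of scale makes it constant.

**Lemma 5.** *Let $\rho=1/r+C/d$. There is a number $W\ge1$ with $\rho\ln(2KW)=O(S+R)$ such that, from every initial state,*

$$\Pr(\tau>t)\le W(1-c_0/\rho)^t\qquad(t=0,1,\dots).$$

*Proof.* Let $\beta=\frac C{d\rho}\in(0,1)$ and

$$V(y)=y^{1-\beta}\left(\frac y{y+d}\right)^\beta.$$

This function is concave and increasing, as a weighted geometric mean of two nonnegative functions with these properties. It satisfies

$$\frac{yV'(y)}{V(y)}=\frac1\rho\left(\frac1r+\frac C{y+d}\right).$$

Let $\Phi'$ be the potential after one update. By concavity and Lemma 4,

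$$E\,V(\Phi')\le V(\Phi)-V'(\Phi)\Delta\le(1-c_0/\rho)V(\Phi).$$

By (5) and Markov's inequality, the tail bound holds with $W=V(3C)/V(\varphi_*)$. Moreover,

$$\rho\ln(2KW)\le\frac1r\ln\frac{6KC}{\varphi_*}+\frac Cd\ln\frac{4Kd}{\varphi_*}.$$

For $p>\frac12$ the right side is $O(R+S)$. For $p\le\frac12$ we have $\ln(1/\varphi_*)=\ln\frac43+\theta\ln(2\lambda)$. Since $\lambda\le d$, the right side is then

$$O\left(\frac{\ln(2KC)}r+\frac{\ln(2\lambda)}p+S\right).$$

Finally, $\ln\frac3{4p}\ge\frac12\ln\frac1p$ gives $\frac1r\le\frac1p\left(3+\frac{2\ln\lambda}{\ln(1/p)}\right)$. So this is $O(R+S)$ too. $\square$

### 4.3 Upper Bound for $K\ge1$

In $t$ steps, signal $k$ occurs $n_k\sim\mathrm{Bin}(t,1/K)$ times, independently of $\tau_k$. By Lemma 5,

$$\Pr(T>t)\le\sum_kW\,E\left[(1-c_0/\rho)^{n_k}\right]=KW\left(1-\frac{c_0}{K\rho}\right)^t.$$

This is at most $\eta$ once $t\ge\frac{K\rho}{c_0}\ln\frac{KW}\eta$. Summing the tail probabilities gives $E[T]\le1+\frac{K\rho}{c_0}(1+\ln(KW))$. This proves both upper bounds of Theorem 1.

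### 4.4 Lower Bounds from Searching and from Initial Collisions

From now on, the initialization is random. Let $\tau^*=\max_k\tau_k$. Given the $K$ chains, the expected wait for $\tau^*$ occurrences of the slowest signal is $K\tau^*$. Hence $E[T]\ge K\,E[\tau^*]$. By independence, for any $a>0$,

$$\Pr(\tau\ge t)\ge\frac aK\quad\Longrightarrow\quad E[\tau^*]\ge(1-e^{-a})\,t.\tag{8}$$

Our first lower bound does not depend on how the agents back off. A *back-off rule* is any rule that decides which colliding agents become idle. It may use the entire history of all agents and all signals. The rest of the algorithm stays the same.

**Lemma 6.** *If $C\ge2$ and $\lambda\le256$, then $E[T]=\Omega(KS)$ under every back-off rule.*

*Proof.* Consider an update with $a$ free channels, so that $I<a+d$. A given channel is monitored by nobody with probability $u=(1-1/C)^I$. Since $I\le256C$, there is an absolute constant $\kappa$ such that

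$$1/u\le e^{2I/C}\le1+\kappa(a+d)/C.$$

Put $\gamma=2\kappa d/C$. Let $G$ be the number of free channels that nobody monitors. The new number of free channels is $F'\ge G$. We follow two functions,

$$g_1(a)=\frac a{a+d},\qquad g_2(a)=1+\frac d{a+1}.$$

Given that a particular free channel is not monitored, the mean of $G$ is at most $1+(a-1)u$. We sum over the free channels and use Jensen's inequality:

$$E\,g_1(F')\ge E\frac G{G+d}\ge\frac{au}{1+(a-1)u+d}=\frac a{a-1+(d+1)/u}\ge e^{-\gamma}g_1(a).\tag{9}$$

By (B5),

$$E\frac1{G+1}=\int_0^1E[z^G]\,dz\le\int_0^1(1-u+uz)^a\,dz\le\frac1{(a+1)u}.$$

Therefore

$$E\,g_2(F')\le g_2(a)+\frac{\kappa d}C\cdot\frac{a+d}{a+1}\le e^\gamma g_2(a).\tag{10}$$

We have $g_1(C)\ge\frac1{257}$, $g_2(C)\le257$ and $\gamma=O(1)$. So after initialization, $E\,g_1(F)\ge1/\kappa'$ and $E\,g_2(F)\le\kappa'$ for an absolute constant $\kappa'$.

Fix $t$ and condition on the sequence of signals. Let $n_k$ count the occurrences of $k$ in the first $t$ steps. At any intermediate step, let $m_k$ be the number of these still to come, and let $F_k$ be the current number of free channels for $k$. The product

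$$\prod_k\left(1-e^{-\gamma m_k}g_1(F_k)\right)$$

is a nonnegative supermartingale, by (9) and because a step changes only one factor. Its factors are initially independent, and its final value is $1$ if $T\le t$. This gives the first of the following two bounds. The second follows from (10) and Markov's inequality.

$$\Pr(T\le t\mid\text{signals})\le\prod_k\left(1-\frac{e^{-\gamma n_k}}{\kappa'}\right),\qquad\Pr(T\le t\mid\text{signals})\le\min_k\frac{\kappa'e^{\gamma n_k}}{1+d}.$$

At least half of the signals have $n_k\le2t/K$. For $t=\lfloor K\ln(2K)/(2\gamma)\rfloor$, the first bound is at most $e^{-1/(4\kappa')}$. For $t=\lfloor K\ln d/(4\gamma)\rfloor$, the second is at most $\kappa'/\sqrt d$, which is at most $\frac12$ unless $d=O(1)$. Since $E[T]\ge(t+1)\Pr(T>t)$, we obtain $E[T]=\Omega\big(K(\ln(2K)+\ln d)/\gamma\big)=\Omega(KS)$. $\square$

We now return to the constant back-off probability.

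**Lemma 7.** *If $p\le\frac12$, then $E[\tau^*]=\Omega\left(\frac1p\ln(KN)\right)$.*

*Proof.* For every signal and every channel of initial load $x$, group the agents on that channel into $\lfloor x/2\rfloor$ disjoint pairs. There are at most $KN/2$ pairs in total. An agent shares her channel with probability at least $1-(1-1/N)^{N-1}\ge\frac12$, and $\lfloor x/2\rfloor\ge x/3$ for $x\ge2$. So the expected number of pairs is at least $KN/6$. With probability at least $\frac16$, there are therefore at least $KN/12$ pairs.

Let $t=\left\lfloor\frac{\ln(KN)}{2\ln(1/q)}\right\rfloor$. Independently for each pair, both members stay for $t$ updates with probability $q^{2t}\ge\frac1{KN}$. Hence $\Pr(\tau^*\ge t+1)\ge\frac16(1-e^{-1/12})$. The lemma follows from $\ln(1/q)\le2p$. $\square$

### 4.5 Lower Bounds from Repeated Contests

Throughout this subsection, $\lambda\ge256$. By (3),

$$L\le2\lambda\qquad\text{if }p>\tfrac12\text{ and }C\ge2.\tag{11}$$

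Let $h=\left\lfloor\frac{\ln\lambda}{2\ln(1/q)}\right\rfloor$, so that $\ell/3\le h+1\le\ell$.

**Definition 4.** A contest is *wasted* if $Z_h\ge2$ and the contest fails.

A wasted contest occupies its channel for at least $h+1$ updates and then leaves it free. Put

$$\delta=\begin{cases}p/8&\text{if }p\le\frac12,\\ \exp(-12e^9s)&\text{if }p>\frac12,\end{cases}\qquad Q=\frac\ell{\ln(1/\delta)}.$$

Then $Q=\Theta\left(\frac{\ln\lambda}{p\ln(1/p)}\right)$ for $p\le\frac12$, and $Q=\Theta(\ell/s)$ for $p>\frac12$. Our goal is to show that $E[\tau^*]=\Omega(Q\ln(2KC))$.

**Lemma 8.** *Let $Z_0\sim\mathrm{Bin}(n,\alpha)$, where $\frac1C\le\alpha\le\frac2C$, $(1-\varepsilon)N\le n\le N$ and $0\le\varepsilon\le\frac12$. If $p>\frac12$, assume also that $\varepsilon L\le3$. Then the contest is wasted with probability at least $\delta$.*

*Proof.* The variable $Z_h$ is binomial with mean at least $\sqrt\lambda/2\ge8$. By Chebyshev's inequality, $\Pr(Z_h\ge2)\ge\frac12$. By Lemma 3(a), the contest is wasted with probability at least $p/8$.

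Now let $p>\frac12$. A contest that is not wasted either succeeds or has $Z_h=0$. By (B2), $\Pr(Z_h=0)\le\Pr(Z_h=1)\le s(n,\alpha)$. By Lemma 3(b,c), $s(n,\alpha)\le2e^9s$. So the contest is wasted with probability at least $\max\{\frac1{16},1-4e^9s\}$. It remains to use

$$\max\left\{\tfrac1{16},1-y\right\}\ge e^{-3y}\qquad(y\ge0).\tag{12}$$

$\square$

The factor $\ln(2K)$ comes from the last unsettled channel of each signal.

**Lemma 9.** $E[\tau^*]=\Omega(Q\ln(2K))$.

*Proof.* We first show that the chain, started at time $-1$, visits a state with $U=1$ with probability at least $\frac12$. This is clear for $C=1$.

In a state with $U\ge2$, choose an unsettled channel $c$, contested if possible. Condition on all the other channels being settled after the update. If $c$ is contested, its new load is $\mathrm{Bin}(x_c,q)$. Otherwise no channel is contested, so $I=d+F-1$, and the new load is $\mathrm{Bin}(d,\frac1{C-F+1})$ with $d\ge2$. By (B1), a transition to $U=1$ is at least as likely as a transition to $U=0$. Since $\tau$ is almost surely finite, the claim follows.

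By Lemma 3(a), the last channel then is or becomes free with probability at least $p/4$. Whenever it is free, exactly $d$ agents are idle. Lemma 8 applies with $\varepsilon=0$ if $C=1$, and with $\varepsilon=1/\lambda$ otherwise, by (11). So for every integer $m\ge0$,

$$\Pr\big(\tau\ge m(h+1)\big)\ge\frac p8\,\delta^m.$$

Let $z=\ln(2K)/\ln(1/\delta)$. If $p>\frac12$, then $\delta=\Omega(1)$, and we apply (8) with $m=\lceil z\rceil$. If $p\le\frac12$ and $z\ge4$, we apply (8) with $m=\lfloor z\rfloor-1\ge z/2$. If $p\le\frac12$ and $z<4$, then $Q\ln(2K)\le4\ell=O(\frac1p\ln N)$, and Lemma 7 suffices. $\square$

For the factor $\ln C$, we have to follow many channels at once and keep track of the idle agents. A load can increase only on a free channel, where the new load is dominated by $\mathrm{Bin}(N,1/C)$. By (B4), for $y\ge6\lambda$,

$$\Pr(\text{some load exceeds }y\text{ at some time}\le t)\le C(t+1)2^{-y}.\tag{13}$$

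In the next two lemmas, $C_0$ is a sufficiently large absolute constant.

**Lemma 10.** *Let $C\ge C_0$. If $p\le\frac12$ or $L\le C^{1/4}$, then $E[\tau]=\Omega(Q\ln C)$.*

*Proof.* Let $m=\left\lfloor\frac{\ln C}{8\ln(1/\delta)}\right\rfloor$. We may assume that $m\ge1$ and $\lambda\ge1/p$. For $p>\frac12$ both are automatic. For $p\le\frac12$, if either fails, then $Q\ln C=O(\frac1p\ln N)$, and Lemma 7 with $K=1$ suffices.

Let $t^*=m(h+1)=\Omega(Q\ln C)$. Call a load above $\lambda C^{1/4}$ an *overload*. By (11) and $1/p\le\lambda$, we have $t^*\le\lambda^2e^{2\lambda}\ln C$. By (13), an overload occurs by time $t^*$ with probability at most $\frac1{16}$, if $C_0$ is large enough.

*Step 1: reaching about $\sqrt C$ unsettled channels.* Reveal every update one channel at a time, in the order $1,\dots,C$. Given what has been revealed, the new load of a free channel is

$$\mathrm{Bin}\left(n,\frac1{C-j}\right).\tag{14}$$

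Here $j$ counts the free channels already treated in this update, and $n$ counts the idle agents who did not choose them. For every channel except channel $C$, we have $\frac1{C-j}\le\frac12$. Together with (B1), this shows that every unsettled channel except channel $C$ settles at its turn with conditional probability at most $\frac12$.

A turn settles at most one channel. So there is a first turn after which exactly $u=\lfloor\sqrt C\rfloor$ channels are unsettled. Let $\sigma$ be the time at the end of that update, which is the first time with $U\le u$. Then $U_\sigma\le u$ and $E[U_\sigma]\ge(u-1)/2$. For $u\ge8$, this implies $\Pr(U_\sigma\ge u/4)\ge\frac14$.

*Step 2: one of these channels wastes $m$ contests.* Condition on a history up to $\sigma$ with $U_\sigma\ge u/4$. Reveal the whole future of the running contests. Reveal each later contest in full when it opens. This does not affect the monitoring choices, so (14) remains valid.

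Give each unsettled channel trials $0,1,\dots,m$. It passes trial $0$ if it is free at time $\sigma$ or its running contest fails. This has conditional probability at least $p/4\ge\delta/8$. It passes trial $i\ge1$ if its $i$-th new contest is wasted.

As long as no overload has been revealed, the parameters in (14) satisfy $j\le u\le C/2$ and

$$n\ge N-C-u\lambda C^{1/4}\ge(1-\varepsilon)N,\qquad\text{where }\varepsilon=\frac1\lambda+C^{-1/4}.$$

For $p>\frac12$, (11) and the hypothesis give $\varepsilon L\le3$. By Lemma 8, each trial $i\ge1$ is passed with conditional probability at least $\delta$. Once an overload has been revealed, we declare all further trials passed.

Using extra coins, discard passes so that the conditional probabilities become exactly $\delta/8$ for trial $0$ and exactly $\delta$ for the others. Use fresh coins with these probabilities for trials that never take place. Every outcome now has a fixed conditional probability when it is revealed, so the outcomes are independent.

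A channel passes all its trials with probability $\delta^{m+1}/8\ge C^{-1/4}/8$. There are at least $u/4$ channels, so one of them does so with probability at least $\frac12$. In that case, either an overload occurs by time $t^*$, or $\tau\ge m(h+1)=t^*$. Therefore $\Pr(\tau\ge t^*)\ge\frac14\cdot\frac12-\frac1{16}=\frac1{16}$. $\square$

In the remaining case $s$ is extremely small, and a small drop in the number of idle agents could make success much more likely. We show that this drop is unlikely, because the channels open and close their contests in step with each other.

**Lemma 11.** *Let $C\ge C_0$. If $p>\frac12$ and $L>C^{1/4}$, then $E[\tau]=\Omega(Q\ln C)$.*

*Proof.* Since $L$ is large and $s=2e^{-L}$, the estimates (3) give

$$\mu\ge L/3,\qquad\nu\le6s\le6/L.$$

Let *period* $i\ge0$ run from time $t_i=i(b+2)-1$ to time $t_{i+1}$. We define a *cohort* of channels that are free at time $t_i$. At time $t_0=-1$, it contains all channels.

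A member of the cohort opens a contest at the start of the period. It stays in the cohort if $Z_b\ge2$ and $Z_{b+1}=0$, in which case it is free at time $t_{i+1}$. Otherwise it leaves for good. If it leaves with $Z_b=1$ or $Z_{b+1}=1$, it is settled at time $t_{i+1}$. We call the other leavers *strays*. A stray has $Z_b=0$ or $Z_{b+1}\ge2$.

Put $\varepsilon=2402/L\le\frac12$. Let $\iota$ be the first $i$ such that $I<(1-\varepsilon)N$ at time $t_i$. Condition on the history up to the start of a period $i<\iota$. For each member, $Z_b\sim\mathrm{Bin}(I,\mu/N)$ and $Z_{b+1}\sim\mathrm{Bin}(I,\nu/N)$. By (B2) and (B3),

$$\Pr(Z_b=0)\le\frac6L\Pr(Z_b=1),\qquad\Pr(Z_{b+1}\ge2)\le\frac6L\Pr(Z_{b+1}\ge1).\tag{15}$$

Since $\Pr(Z_b=1)\le s(I)$, Lemma 3(c) gives an absolute constant $\kappa\ge6$ such that

$$\Pr(Z_b\le1)\le\kappa s,\qquad\Pr(Z_{b+1}\ge1)\le\nu\le\kappa s.\tag{16}$$

Let $H_v=\sum_{j=1}^v1/j$ and $m=\left\lfloor\frac{H_C}{50\kappa s}\right\rfloor$. For large $C_0$, we have $m=\Omega(\frac1s\ln C)$.

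*Step 1: enough agents stay idle.* By (15), a member becomes a stray with at most $12/L$ times the probability that it leaves. Every channel leaves at most once. So the periods $i<\iota$ create at most $12C/L$ strays in expectation, and more than $120C/L$ strays with probability at most $\frac1{10}$.

By (11), we have $C\le(2\lambda)^4$ and $t_m+1\le C\lambda e^{2\lambda}$. By (13), some load exceeds $20\lambda$ by time $t_m$ with probability at most $\frac1{10}$.

Suppose that neither event occurs and that $\iota\le m$. At time $t_\iota$, every channel is free, settled or a stray. Using (11) again,

$$I\ge N-C-20\lambda\cdot\frac{120C}L\ge(1-\varepsilon)N.$$

This contradicts the definition of $\iota$. Hence $\Pr(\iota\le m)\le\frac15$.

*Step 2: the cohort shrinks slowly.* Suppose that the cohort has $v\ge1$ members at the start of a period $i<\iota$, and that $D$ of them leave. By (16), $E[D]\le2\kappa sv$. If $D\le2$, then $H_v-H_{v-D}\le2D/v$.

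If $D\ge3$, then two members have $Z_b\le1$, or two members have $Z_{b+1}\ge1$. The values $Z_b$ of the members are coordinates of a multinomial vector, and so are the values $Z_{b+1}$. By (B5) and (16), $\Pr(D\ge3)\le(C\kappa s)^2$. Since $s<2\exp(-C^{1/4})$, for large $C_0$ we get

$$E[H_v-H_{v-D}]\le4\kappa s+H_C(C\kappa s)^2\le5\kappa s.$$

Over the first $\min\{m,\iota\}$ periods, the harmonic number of the cohort size thus drops by at most $H_C/10$ in expectation. By Markov's inequality, the cohort becomes empty during these periods with probability at most $\frac1{10}$.

With probability at least $\frac7{10}$, the cohort is therefore nonempty at time $t_m$. In that case $\tau\ge m(b+2)\ge m\ell=\Omega(Q\ln C)$. $\square$

### 4.6 Completing the Proof

It remains to show that $E[T]=\Omega(KR)$ and $E[T]=\Omega(KS)$ for all parameters. For $R$, there are four cases.

- **$\lambda\ge256$.** Lemmas 9–11 give $E[\tau^*]=\Omega(Q\ln(2KC))$, where Lemma 9 alone suffices for $C<C_0$. Together with Lemma 7 when $p\le\frac12$, this gives $E[\tau^*]=\Omega(R)$.
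- **$\lambda<256$ and $p\le\frac12$.** Here $R=O(\frac1p\ln(KN))$, and Lemma 7 applies.
- **$\lambda<256$, $p>\frac12$ and $C\ge2$.** Here $\ell\le9$, and $s=\Omega(1)$ by (3). So $R=O(\ln(2KC))$. Since $\ln(2KC)\le\ln(2Kd)+C/d$ and $d\le256C$, we have $R=O(S)$, and Lemma 6 applies.
- **$\lambda<256$, $p>\frac12$ and $C=1$.** Again $\ell\le9$. Every contest opens with all $N$ agents and fails independently with probability $1-s$. This is at least $\frac18$ by Lemma 3(a), and hence at least $e^{-3s}$ by (12). So $\Pr(\tau\ge m)\ge e^{-3sm}$, and we apply (8) with $m=\lceil\ln(2K)/(3s)\rceil$.

For $S$, Lemma 6 covers the case $C\ge2$, $\lambda\le256$. In all other cases $d\ge C$, so

$$S=\frac Cd\left(\ln(2KC)+\ln\frac dC\right)=O(\ln(2KC))=O(R).$$

This concludes the proof of Theorem 1. $\square$

### 4.7 Choosing the Back-off Probability

Because the constants in Theorem 1 do not depend on $p$, we can optimize over $p$.

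**Corollary 12.** *The infimum of $E[T]$ over $0<p<1$ is $\Theta\big(K(S+\ln(2KC))\big)$, and $p=1-\frac C{4N}$ attains this order. For $N\ge2C$, any fixed $p$ is slower by a factor $\Theta(\ln\lambda)$.*

*Proof.* We always have $R=\Omega(\ln(2KC))$. For $q=\frac1{4\lambda}$, we have $\ell\le2$, and the term $j=1$ of (2) gives $s\ge\frac9{64}$. So $R=O(\ln(2KC))$ for this choice. For $N\ge2C$ we have $S=O(\ln(2KC))$, and the last claim follows from Corollary 2. $\square$

This choice requires knowledge of $N/C$, and a wrong guess is costly. Let $q=1/n^2$ for an integer $n\ge2$. For $N=n^2C$, Equation (2) gives $s=\Theta(1)$, while for $N=nC$ it gives $s=\Theta(1/n)$. In both cases $\ell\le2$. So the *smaller* population takes $\Theta(n)$ times longer to converge.

With few agents per channel, tuning does not help.

**Corollary 13.** *If $C\ge2$ and $N\le256C$, then every back-off rule needs at least a constant fraction of the expected time needed by $p=\frac12$.*

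*Proof.* In this range $\ln(2KC)=O(S)$, so Corollary 2 gives $E[T]=O(KS)$ for $p=\frac12$. Now apply Lemma 6. $\square$

## 5. Fairness

More signal values make the equilibrium fairer, but they take longer to learn. Let $X$ be the number of signals for which a given agent holds a channel after convergence. Cigler and Faltings (2013, Eq. 2) show that its Jain index is

$$J(X)=\frac{(E[X])^2}{E[X^2]}=\frac{CK}{CK+N-C}.$$

We can now say how much time a given level of fairness costs.

**Theorem 14.** *Let $N\ge2C$ and $0<\varepsilon\le\frac12$, and let $K$ be the smallest number of signals for which $J(X)\ge1-\varepsilon$. For fixed $p$,*

$$E[T]=\Theta\left(\frac N{\varepsilon C}\,\ln\frac N\varepsilon\,\ln\frac NC\right).$$

*For $p=1-\frac C{4N}$, the same holds without the factor $\ln\frac NC$.*

*Proof.* We have $K=\left\lceil\frac{1-\varepsilon}\varepsilon(\lambda-1)\right\rceil=\Theta(\lambda/\varepsilon)$. Substitute this into Corollaries 2 and 12. $\square$

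For example, with $N=2C$ and fixed $p$ and $\varepsilon$, the agents need $\Theta(\log N)$ steps. The bound (1) gives $O(N^2)$.

## 6. Comparison with Experimental Results

We report no new experiments, but Corollary 2 agrees with two observations of Cigler and Faltings (2013, Section 6.1.1) that (1) does not explain.

First, for $K=N=64$ they found that convergence is slowest at $C=N$, fastest at $C=N/2$, and slower again at $C=1$. The bound (1) increases with $C$. For $K=N$, Corollary 2 gives $\Theta(N^2\log N)$, $\Theta(N\log N)$ and $\Theta(N\log^2N)$ at these three points, which is the observed order.

Second, for $C=N/2$ and $K\le N$, they measured growth that is nearly linear in $K$. In this range Corollary 2 gives $\Theta(K\log C)$.

## 7. Related Work

The algorithm, and the view of one channel as a binomial thinning chain that restarts at zero, are due to Cigler and Faltings (2013). For $C=1$ and fixed $p$, our theorem shows that their bound already has the right order.

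Danassis and Faltings (2019) add quotas to the algorithm and study the agents' incentives. They sharpen the constant in (1) and suggest $p=2-\sqrt2$ under high congestion, because it minimizes their upper bound. Corollary 12 shows that, for the algorithm without quotas, no fixed $p$ is optimal as $N/C$ grows. Danassis, Filos-Ratsikas, and Faltings (2019) adapt the approach to weighted matching. Their bound is also quadratic in the number of resources, while their experiments show linear growth. We make no claim about these two variants.

Other protocols also reach collision-free assignments, mostly when every agent can have a resource of her own. Examples are the scheduling protocols studied by Lee and Walrand (2008), Fang, Malone, Duffy, and Leith (2013) and Dester (2026), and the musical chairs procedure of Rosenski, Shamir, and Szlak (2016). Zhang, Combes, and Yang (2026) study error exponents of symmetry breaking over general channels. The dynamics in these works differ from the ones here. Our lower bounds concern the algorithm of Section 3 and, in Lemma 6, its variants with other back-off rules. They are not lower bounds for all protocols.

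A contest succeeds when a sample of geometric random variables has a unique maximum. Bruss and O'Cinneide (1990) showed that this probability does not converge as the sample grows; see also Kirschenhofer and Prodinger (1996). Formula (2) is a version of the classical expression for it, and this known oscillation underlies the example in Section 4.7.

Turning a geometric decrease of a potential into a bound on a hitting time is the method of multiplicative drift (Doerr, Johannsen, & Winzen, 2012). Rescaling the potential is standard in that literature. Bertschinger et al. (2020) use drift analysis to obtain an optimal bound for a decentralized coloring algorithm.

## 8. Conclusions

We determined the expected convergence time of the anti-coordination algorithm of Cigler and Faltings up to absolute constants, for every number of agents, channels and signals and every back-off probability. It is the sum of a search time and a resolution time. For fixed $p$, the search time dominates when there are few spare agents, and the resolution time dominates when there are many.

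Two questions remain open. One is to find the leading constants. The other is to obtain equally precise bounds when the agents' decisions for different signals are coupled, as they are under quotas.
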